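# MINIMAX LINEWISE RECONSTRUCTION OF EDGES BY CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

An image with two known grey levels is observed in sub-Gaussian noise at $n$ pixels, placed on randomly shifted lines or independently at random. Its edge belongs to a convex class of functions whose bracketing entropy in $L_p$, for some $p>1$, is $O(\tau^{-\rho})$. We show that for every such class $O(\log\log n)$ convex programs give an estimator with $L_1$-risk $O(n^{-1/(1+\rho)})$. This rate is minimax when the entropy bound is sharp. The running time is polynomial whenever linear functionals can be minimized over the class in polynomial time. As an application, convex sets of any fixed dimension are estimated under the uniform random design at the minimax rate in polynomial time.

*AMS Subject Classification:* 62G05, 62C20, 90C25.

*Key words and phrases:* edge estimation, minimax rate of convergence, linewise algorithm, convex programming, bracketing entropy, convex sets.

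## 1. Introduction

The accuracy with which an edge can be recovered from a noisy image is well understood (Korostelev and Tsybakov (1993)). If the class of possible images has entropy of order $\tau^{-\rho}$, the minimax rate in the measure of symmetric difference is $n^{-1/(1+\rho)}$. It is attained by maximizing the likelihood over a net (Mammen and Tsybakov (1995)) or, under a bracketing condition with $\rho\ne1$, over the whole class (Han (2021)).

These results do not supply an algorithm, because the likelihood is a discontinuous function of the edge. Efficient methods rely on special structure. Hölder edges can be fitted by exhaustive search in separate windows, and planar convex sets by dynamic programming (Bautista-Santiago et al. (2011)). For convex sets in three dimensions, likelihood maximization is already NP-hard in the worst case (Abam, Lavasani and Pankratov (2022)). The Bayesian and neural estimators of Li and Ghosal (2017), Syring and Martin (2020) and Kim and Ohn (2026) allow unknown intensities and are minimax up to logarithms. Their guarantees concern an exact posterior or a global minimizer.

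Korostelev and Tsybakov (1992), referred to below as KT, asked whether a simple algorithm can be minimax. They estimated a change-point on every line of the image and smoothed the estimates, which reduces the problem to nonparametric regression. For planar edges of smoothness $\gamma>1$ this gives the rate $n^{-3\gamma/(4\gamma+2)}$ instead of $n^{-\gamma/(\gamma+1)}$. They recovered the minimax rate by keeping one more pixel per line, but their second step is again an exhaustive likelihood search.

We show that the search can be avoided, and that the reason has nothing to do with smoothness. For any convex class of edge functions with bracketing entropy $O(\tau^{-\rho})$ in some $L_p$, $p>1$, the rate $n^{-1/(1+\rho)}$ is attained by $O(\log\log n)$ convex regression steps. No logarithmic factor is lost, and all $\rho>0$ are allowed. The grey levels and the entropy bound are assumed known. Otherwise the class is accessed only through linear optimization. To our knowledge this is the first general result of this kind, and it gives the first polynomial-time estimator with the exact minimax rate for convex sets in a fixed dimension $d\ge3$.

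Several ingredients come from earlier work. The splitting of each line into odd and even pixels is from KT. Fitting in shrinking bands was developed for half-spaces by Balcan, Broder and Zhang (2007) and Awasthi, Balcan and Long (2017). Our basic loss is a form of the one used for noisy half-spaces by Bylander (1994) and Diakonikolas, Gouleakis and Tzamos (2019); see also Jung et al. (2021) for dithered quantization. Weights that decrease with the distance to the current boundary appear in Chandrasekaran et al. (2024). The Laplace perturbation in Section 3 is borrowed from differential privacy (Dwork et al. (2006)).

The shrinking-band arguments use log-concave designs, under which the error of a linear fit cannot concentrate on a small set. In a general class it can. Our main task is to control such errors by a convex criterion, using only entropy.

## 2. Edge Estimation Problem

Let $(\mathcal X,\mu)$ be a probability space, and let $\|\cdot\|_p$ be the norm of $L_p(\mu)$. An edge is a function $g:\mathcal X\to[0,1]$, and the image is $G=\{(x,u):0\le u\le g(x)\}$. The symmetric difference of two images has measure $\|g-g'\|_1$. At a pixel $(x,u)$ we observe

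$$Y=I(u\le g(x))+\xi. \tag{2.1}$$

We consider two designs.

*Linewise design.* Here $\mathcal X=\{x_1,\dots,x_m\}$ is an arbitrary set of sites and $\mu$ is uniform on it. The $n=mN$ pixels are

$$\big(x_i,(j-\eta_i)/N\big),\qquad i=1,\dots,m,\quad j=1,\dots,N,$$

where the known shifts $\eta_i$ are uniform on $[0,1]$. The design of KT has $m=N$ and $x_i=i/N$. We impose no relation between $m$ and $N$.

*Random design.* The $n$ pixels are i.i.d. Their density with respect to $\mu(dx)\,du$ on $\mathcal X\times[0,1]$ lies between $1/\kappa$ and $\kappa$. In this case we regard each pixel as a separate line and put $N=1$.

Different lines, together with their observations, are independent. Given the pixel positions on a line, its errors are independent and satisfy $Ee^{y\xi}\le e^{\sigma^2y^2/2}$ for all real $y$. This covers Gaussian errors and, after rescaling, binary labels flipped with a known probability less than $1/2$.

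Let $\mathcal F$ be a convex class of functions $\mathcal X\to[0,1]$. A bracket of size $\tau$ in $L_p$ is a set $\{f:l\le f\le l+w\}$ with $\|w\|_p\le\tau$. Let $H_p(\tau)$ be the logarithm of the least number of such brackets that cover $\mathcal F$. We assume that for some given $\alpha\in(0,1]$ and $\varepsilon\ge1/n$

$$H_{1+\alpha}(\tau\varepsilon)\le n\varepsilon\max(\tau^{-\alpha},\tau^{-1/\alpha})\qquad\text{for all }\tau>0. \tag{2.2}$$

At $\tau=1$ this is the usual relation between entropy and rate. The true edge need not belong to $\mathcal F$. We require only that

$$\|g-g^\circ\|_{1+\alpha}\le\varepsilon\qquad\text{for some }g^\circ\in\mathcal F. \tag{2.3}$$

The main case is

$$H_p(\tau)\le A\tau^{-\rho}\quad\text{for all }\tau>0,\qquad\text{where }p>1,\ \rho>0,\ A\ge1. \tag{2.4}$$

Then (2.2) holds with $\alpha=\min(p-1,\rho,1/\rho)$ and $\varepsilon=\psi_n=(A/n)^{1/(1+\rho)}$.

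Call (2.4) *sharp* if there is $A'>0$ such that, for every fixed $b>0$ and all large $n$, the class contains $\exp(A'(b\psi_n)^{-\rho})$ functions at mutual $L_1$-distances at least $b\psi_n$. For Gaussian errors no estimator then has maximal risk $o(\psi_n)$. This is the standard argument of Yang and Barron (1999). The Kullback divergence between two edges is $O(n\|g-g'\|_1)$, so the mutual information under any prior is at most $H_p(\psi_n)+O(n\psi_n)=O(n\psi_n)$, and Fano's lemma applies for small $b$.

A *linear oracle* for $\mathcal F$ is a routine that takes finitely many sites $x_i$ and numbers $c_i$ and returns a minimizer of $\sum c_if(x_i)$ over $f\in\mathcal F$. Our aim is to attain the accuracy $\varepsilon$ with polynomially many calls to it.

Throughout,

$$a=\alpha^3/28,\qquad q=1+a.$$

The letters $c,C$ denote positive constants that depend only on $\alpha,\sigma,\kappa$, unless stated otherwise. All minimizers are chosen measurably.

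## 3. Preliminary Linewise Processing

The first step locates the edge on each line to within a few pixels, while keeping the shift of the line almost uniform for later use.

Consider the linewise design. Extend each line to all integers $j$ by adding artificial noiseless pixels, with $Y=1$ for $j\le0$ and $Y=0$ for $j>N$. On each line toss a fair coin to declare either the odd or the even pixels *reserved*. The others are called *pilot* pixels. The reserved pixels have heights $2(j-\zeta_i)/N$, $j\in\mathbb Z$, where $\zeta_i$ is uniform on $[0,1]$ and determines all positions on the line.

Put $\theta_i=g(x_i)$. Let $\hat\theta_i$ be the height of a pilot pixel at which the cumulative sum of $Y-1/2$ over the pilot pixels, taken upwards, is maximal. Add to $\hat\theta_i$ an independent variable with density $(c_0N/2)e^{-c_0N|y|}$. Let $Z_i$ be the point of $[0,1]$ nearest to the result.

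**3.1. Lemma.** *If $c_0=c_0(\sigma)$ is small enough, then*

$$P(|Z_i-\theta_i|>y)\le2e^{-c_0Ny},\qquad y>0,$$

*and the conditional density of $\zeta_i$ given $Z_i$ lies between $1/4$ and $4$.*

**Proof.** Condition on $\zeta_i$, and number the pilot pixels so that the last one below the edge has index $0$. The cumulative sum at index $l$ is at least the sum at index $0$ with probability at most $e^{-|l|/(8\sigma^2)}$. Hence, for small $c_0$,

$$E\big(e^{c_0N|\hat\theta_i-\theta_i|}\mid\zeta_i\big)\le2.$$

By the triangle and Jensen inequalities, the conditional density of the perturbed estimate given $\zeta_i$ lies between $1/2$ and $2$ times $(c_0N/2)e^{-c_0N|y-\theta_i|}$. This function does not depend on $\zeta_i$. Both assertions follow for the perturbed estimate, the second by Bayes' formula. They are preserved by projection onto $[0,1]$. ∎

Write $Z(x_i)=Z_i$ and set

$$r=\frac2{c_0N}\log\Big(2+\frac1{N\varepsilon}\Big).$$

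For the random design there is no preliminary step, and we put $Z\equiv1/2$, $r=1/2$. In both designs let $\Pi f(x)$ be the point of $[Z(x)-r,Z(x)+r]$ nearest to $f(x)$, and define the convex functional

$$Q(f)=\|f-\Pi f\|_q^q=\big\|(|f-Z|-r)_+\big\|_q^q.$$

For the random design $Q$ vanishes on all edges. For the linewise design Lemma 3.1 gives $EQ(g)\le CN^{-q}e^{-c_0Nr}\le C\varepsilon^q$. Together with (2.3), this yields

$$EQ(g)+EQ(g^\circ)\le C\varepsilon^q. \tag{3.1}$$

We also have

$$\max(1,Nh)\le C(h/\varepsilon)^{a/2}\qquad\text{for }\varepsilon\le h\le4r. \tag{3.2}$$

Indeed, if $Nh>1$, then $1/(N\varepsilon)<h/\varepsilon$, and so $Nh\le4Nr\le C\log(2+h/\varepsilon)$.

Below, a line that has been used once is not used again. The next lemma shows that the error on the remaining lines controls the error on all lines.

**3.2. Lemma.** *In the linewise design, let $U$ contain each site independently with probability at least $1/2$, independently of $Z$. Put $\Delta_f=|\Pi f-\Pi g|$. Under (2.2),*

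$$E\sup_{f\in\mathcal F}\Big\{\int\Delta_f^q\,d\mu-C\int_U\Delta_f^q\,d\mu\Big\}\le C\varepsilon^q.$$

**Proof.** Condition on $Z$. Let $h=s\varepsilon<2r$, where $s\in\{1,2,4,\dots\}$. Cover $\mathcal F$ by $M$ brackets $[l_j,l_j+w_j]$ of size $\varepsilon s^{\alpha/4}$ in $L_{1+\alpha}$, with $\log M\le n\varepsilon s^{-\alpha^2/4}$. Put

$$A_j=\{|\Pi l_j-\Pi g|>3h/4,\ w_j\le h/4\}.$$

For $f$ in the $j$th bracket,

$$\{\Delta_f>h\}\subset A_j\cup\{w_j>h/4\},\qquad A_j\subset\{\Delta_f>h/2\}.$$

Markov's inequality gives $\mu(w_j>h/4)\le16s^{-1-\alpha/2}$. Since $(1+e^{-1})/2\le e^{-1/4}$, we have

$$E\exp\{\tfrac14\operatorname{card}A_j-\operatorname{card}(A_j\cap U)\}\le1.$$

By Jensen's inequality and (3.2),

$$E\max_j\{\mu(A_j)-4\mu(A_j\cap U)\}\le\frac{4\log M}m\le4Nh\,s^{-1-\alpha^2/4}\le Cs^{-1+a/2-\alpha^2/4}.$$

It follows that

$$E\sup_f\ h^q\big\{\mu(\Delta_f>h)-4\mu(U\cap\{\Delta_f>h/2\})\big\}\le C\varepsilon^q\big(s^{a-\alpha/2}+s^{3a/2-\alpha^2/4}\big).$$

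Both exponents are negative. Sum over $s$, and use the inequalities

$$\Delta_f^q\le\varepsilon^q+4\sum_hh^qI(\Delta_f>h),\qquad\sum_hh^qI(\Delta_f>h/2)\le C\Delta_f^q.\qquad∎$$

## 4. Iterated Linewise Procedure

Suppose that we have an estimator of accuracy $\delta$. It is natural to refit the edge from the pixels within distance $\delta$ of it. Two things can go wrong. On a small set of sites the edge may lie far outside this band. Also, a convex loss may reward a tall spike that follows a few noisy pixels inside the band.

We meet the first difficulty by using bands of all widths $\delta,2\delta,4\delta,\dots$, with slowly increasing weights. We meet the second by charging each pixel for fitted values far outside its own band. Because the weights increase, the total charge on the true edge is small compared with the signal.

*The rounds.* Let $R_*=R_*(\alpha,\sigma,\kappa)$ be a large constant. Put

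$$R_1=r/\varepsilon,\qquad R_{t+1}=R_t^{1-a/64},\qquad\delta_t=R_t\varepsilon.$$

Let $T$ be the first index with $R_T<R_*$. The rounds are $t=1,\dots,T-1$. Round $t$ uses the scales $s=1,2,4,\dots$ with $s\delta_t\le4r$, and the parameters

$$\lambda_t=R_t^{1/8},\qquad k_{ts}=n\varepsilon R_t^{1/4}s^{1-a},\qquad\pi_{ts}=R_t^{-3/4}s^{-a}\max(1,Ns\delta_t).$$

By (3.2), $\pi_{ts}\le CR_t^{-1/2}s^{-a/2}$. For large $R_*$ we have $R_{t+1}\le R_t/2$ when $t<T$, and therefore

$$\sum_{t,s}\pi_{ts}\le CR_*^{-1/2}\le1/2. \tag{4.1}$$

*Allocation of the data.* In the linewise design, give each line the label $(t,s)$ with probability $\pi_{ts}$, independently of everything else. Let $U$ be the set of sites that receive no label.

In the random design, give the label $(t,s)$ to a fixed block of $\lceil n\pi_{ts}\rceil$ pixels, and put $U=\mathcal X$. Here $R_ts\le2n$, so $n\pi_{ts}\ge1/2$ and $\lceil n\pi_{ts}\rceil\le2n\pi_{ts}$. By (4.1) the blocks can be taken disjoint.

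*The convex programs.* Let $g_1$ minimize $Q$ over $\mathcal F$. Given $g_t$, put $z_t=\Pi g_t$ and form the bands

$$\{(x,u):-s\delta_t<u-z_t(x)\le s\delta_t\}.$$

In the linewise design, take from each line labelled $(t,s)$ one reserved pixel, chosen uniformly among those in the band, if there are any. In the random design, take all pixels labelled $(t,s)$ that lie in the band. Call the resulting set of observations $\mathcal S_{ts}$. Let $g_{t+1}$ minimize over $f\in\mathcal F$ the convex functional

$$J_t(f)=Q(f)+\sum_s\frac{(s\delta_t)^a}{k_{ts}}\sum_{(x,u,Y)\in\mathcal S_{ts}}\Big[(f(x)-u)_+-Yf(x)+(1+|Y|)\big(|f(x)-z_t(x)|-\lambda_ts\delta_t\big)_+\Big].$$

Each minimization, including that of $Q$, need only be carried out to within $\varepsilon^q$. The estimator is $g_n^*=g_T$. As in KT, each line contributes a change-point estimate and at most one further pixel.

**4.1. Theorem.** *Let $\mathcal F$ be convex and satisfy (2.2). In either design, for every edge $g$ satisfying (2.3),*

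$$E\|g_n^*-g\|_1\le C(\alpha,\sigma,\kappa)\,\varepsilon.$$

*The procedure solves $O(\log\log n)$ convex programs over $\mathcal F$. Given a linear oracle, it needs at most $C(n+\max|Y|)^b$ oracle calls and elementary operations, where $b$ is an absolute constant.*

The discussion of (2.4) in Section 2 gives the following consequence.

**4.2. Corollary.** *If $\mathcal F$ is convex and satisfies (2.4), then*

$$\sup_{g\in\mathcal F}E\|g_n^*-g\|_1\le C(p,\rho,\sigma,\kappa)\,(A/n)^{1/(1+\rho)}.$$

*If (2.4) is sharp and the errors are Gaussian, $g_n^*$ has the minimax rate of convergence.*

Here are three examples for the linewise design. In each of them the oracle is a linear program.

*Hölder edges.* Let the sites form the regular grid of step $1/N$ in $[0,1]^{d-1}$. Let $g$ belong to a Hölder ball of smoothness $\gamma\ge1$ and be bounded away from $0$ and $1$. Take for $\mathcal F$ the wavelet sums up to resolution $1/N$ that obey the coefficient bounds of this ball and have values in $[0,1]$ at the sites. This class has entropy $O(\tau^{-(d-1)/\gamma})$ in the supremum norm and approximates $g$ within $O(N^{-\gamma})$. Theorem 4.1 gives the rate $n^{-\gamma/(\gamma+d-1)}$. Piecewise polynomial interpolation between the sites transfers it to Lebesgue measure, at the cost of a constant factor and a term $O(N^{-\gamma})$. For $d=2$ this is the rate of KT. The exponent of the running time does not depend on $\gamma$ or $d$.

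*Additive edges.* Let the sites be arbitrary points of $[0,1]^\nu$, and let $g(x)=\nu^{-1}\sum_{j\le\nu}g_j(x^{(j)})$ with univariate $g_j$ as above. The entropy is $O(\nu\tau^{-1/\gamma})$. Truncating the wavelet series of each component, we obtain the risk $O((\nu/n)^{\gamma/(\gamma+1)})$ in time polynomial in $n$ and $\nu$.

*Linear models.* Let $\mathcal F$ consist of the $[0,1]$-valued members of any $\nu$-dimensional linear space of functions on the sites. Its entropy is at most $\nu\log(C/\tau)$ for $\tau<1$ and is zero for $\tau\ge1$. For each $\rho>0$ we obtain the risk $O((\nu/n)^{1/(1+\rho)})$ in time polynomial in $n$ and $\nu$, with no condition on the regressors.

The procedure also applies to sets that are not given as subgraphs.

**4.3. Theorem.** *Fix $d\ge2$. Let $X_1,\dots,X_n$ be independent and uniform on $[0,1]^d$, and let $Y_i=I(X_i\in G)+\xi_i$, with errors as in Section 2. There is an estimator $G_n^*$, computable in time polynomial in $n+\max|Y_i|$, such that for all closed convex $G\subset[0,1]^d$*

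$$E\operatorname{mes}(G\,\Delta\,G_n^*)\le C(d,\sigma)\,n^{-2/(d+1)}.$$

For Gaussian errors this matches the minimax lower bound (see Brunel (2013)).

Some limitations should be noted. The constants given by the proof are far too large for practical use. If the entropy bound is known only for $p=1$, then $H_p(\tau)\le H_1(\tau^p)$ gives every exponent below $1/(1+\rho)$, but not that exponent itself. We do not treat unknown or varying grey levels.

## 5. Proofs

Until the proof of Theorem 4.1, the constants $c,C$ do not depend on $R_*$. Fix a round $t<T$ and drop the index $t$ from $R,\delta,\lambda,z,k_s,\pi_s,\mathcal S_s$. Put

$$\beta=\lambda^{-a}=R^{-a/8},\qquad\beta_s=\beta s^{-2a}.$$

By the *past* we mean $Z$, together with the labels and data of all lines assigned to earlier rounds. It determines $z$. Let $U_t\supset U$ be the set of sites not assigned to earlier rounds; in the random design $U_t=\mathcal X$.

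We rescale the vertical coordinate:

$$v=\frac{u-z(x)}\delta,\qquad\varphi=\frac{f-z}\delta.$$

The functions $\varphi^*,\varphi^\circ,\hat\varphi$ correspond to $f=g,g^\circ,g_{t+1}$. For a function $\Gamma$ of an observation, write

$$P_s\Gamma=k_s^{-1}\sum_{\mathcal S_s}\Gamma(x,v,Y).$$

Let $\bar P_s$ be the conditional mean of the measure $P_s$ given the past. Finally, put

$$\Lambda=1+|Y|,\qquad\ell(y)=(y-v)_+-(-v)_+-Yy,\qquad[y]_B=\max(-B,\min(y,B)).$$

The function $\ell$ is $\Lambda$-Lipschitz, and $\ell(0)=0$.

**5.1. Lemma.** *Given the past, the lines contribute to $\mathcal S_s$ independently, each giving at most one observation. Given also its position, the error of such an observation is centred and sub-Gaussian with parameter $\sigma$. The $(x,v)$-marginal of $\bar P_s$ is supported on $|v|\le s$. Its density with respect to $\mu(dx)\,dv$ is at most $C/s$, and is at least $c/s$ where $x\in U_t$, $|v|<s$ and $0\le u\le1$.*

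**Proof.** The conditioning acts on each line separately, so independence is preserved. Given $\zeta_i$, the reserved errors are independent of $Z_i$, and the choice of a pixel does not depend on them. This proves the first two assertions.

Put $h=s\delta$. In the linewise design a line of $U_t$ has the label $(t,s)$ with conditional probability between $\pi_s$ and $2\pi_s$. By Lemma 3.1 its reserved pixels have conditional intensity between $N/8$ and $2N$. Their number in the band, if not zero, is within a factor $2$ of $\max(1,Nh)$. So on the part of the band over $U_t$, the intensity of $\mathcal S_s$ with respect to $\mu(dx)\,du$ is within constant factors of

$$\frac{mN\pi_s}{\max(1,Nh)}=nR^{-3/4}s^{-a}=\frac{k_s}{s\delta}.$$

Elsewhere it is zero. In the random design the intensity on the band is $\lceil n\pi_s\rceil$ times the design density. This is of the same order for $0\le u\le1$, since $h\le2$. Divide by $k_s$ and use $du=\delta\,dv$. ∎

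In the next two lemmas expectations are conditional on the past.

**5.2. Lemma.** *Let $|\Gamma_j|\le\Lambda b_j(x)$ and $0\le b_j\le B$ for $j=1,\dots,M$. Then*

$$E\max_j\big\{(\bar P_s-P_s)\Gamma_j-C\beta_s\|b_j\|_1\big\}\le\frac{B\log M}{\beta_sk_s}.$$

**Proof.** Put $y=\beta_s/B$, and let $X$ be the contribution of one line to $k_sP_s\Gamma_j$. Then

$$\log Ee^{-y(X-EX)}\le E(e^{-yX}-1+yX)\le y^2E\big(X^2e^{y|X|}\big).$$

We have $y|\Gamma_j|\le\Lambda$, and the conditional mean of $\Lambda^2e^\Lambda$ given the position is bounded by $C$. Summing over the lines and using Lemma 5.1, we get

$$\log E\exp\{yk_s(\bar P_s-P_s)\Gamma_j\}\le Cy^2k_sB\|b_j\|_1=Cyk_s\beta_s\|b_j\|_1.$$

By Jensen's inequality the expected maximum is at most $(yk_s)^{-1}\log M$. ∎

The next lemma bounds the stochastic error by a small multiple of the $L_1$-norm, with a factor that is summable against the weights $s^a$.

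**5.3. Lemma.** *There is a random variable $W_s$ with $EW_s\le C\beta_s$ such that for all $f\in\mathcal F$*

$$(\bar P_s-P_s)\,\ell([\varphi]_{\lambda s})\le C\beta_s\|\varphi\|_1+W_s.$$

**Proof.** The function $\ell([y]_{\lambda s})$ is the sum of two functions of the form

$$\Gamma(y)=\ell([y]_B)-\ell([y]_{B_0}).$$

We treat them separately, with different bracket sizes $\tau$:

$$\text{(i)}\ \ B_0=0,\ B=\sqrt s,\ \tau=\beta_s;\qquad\text{(ii)}\ \ B_0=\sqrt s,\ B=\lambda s,\ \tau=\beta_ss^{\alpha/4}.$$

Let $\chi(y)=|[y]_B-[y]_{B_0}|$. Both $\Gamma/\Lambda$ and $\chi$ are $1$-Lipschitz and vanish on $[-B_0,B_0]$. Moreover, $|\Gamma|/\Lambda\le\chi\le\min(|y|,B)$.

Cover the rescaled class by $M$ brackets $[l_j,l_j+w_j]$ with $\|w_j\|_{1+\alpha}\le\tau$. Since $\delta\ge\varepsilon$, condition (2.2) allows $\log M\le n\varepsilon\beta_s^{-1/\alpha}$ in case (i), and $\log M\le n\varepsilon\beta_s^{-1/\alpha}s^{-\alpha^2/4}$ in case (ii). In both cases

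$$B\log M\le n\varepsilon\lambda\,\beta_s^{-1/\alpha}s^{1-\alpha^2/4}. \tag{5.1}$$

Define

$$\omega_j=\min(w_j,2B)\,I(|l_j|+w_j>B_0),\qquad\Gamma_j=\Gamma(l_j)-\Lambda\omega_j,\qquad b_j=\chi(l_j)+\omega_j.$$

For $\varphi$ in the $j$th bracket, the properties of $\Gamma$ and $\chi$ give

$$\Gamma_j\le\Gamma(\varphi)\le\Gamma_j+2\Lambda\omega_j,\qquad|\Gamma_j|\le\Lambda b_j,\qquad b_j\le\min(3B,|\varphi|+2\omega_j).$$

Let $W$ be the maximum in Lemma 5.2 for these $\Gamma_j$ and $b_j$. Then

$$(\bar P_s-P_s)\Gamma(\varphi)\le(\bar P_s-P_s)\Gamma_j+C\|\omega_j\|_1\le W+C\beta_s\|\varphi\|_1+C\|\omega_j\|_1. \tag{5.2}$$

By Lemma 5.2 and (5.1),

$$\frac{EW}{\beta_s}\le3R^{-1/8}\beta_s^{-3/\alpha}s^{a-\alpha^2/4}\le3R^{-1/8+3a/(8\alpha)}s^{7a/\alpha-\alpha^2/4}\le3,$$

because $a=\alpha^3/28$.

It remains to bound $\|\omega_j\|_1$. In case (i) it is at most $\beta_s$. In case (ii), consider first a site where $\omega_j\ne0$ and $w_j\le\beta_s\sqrt s/4$. There $|\varphi|>\sqrt s-2w_j\ge\sqrt s/2$, so $\omega_j\le\beta_s|\varphi|$. The sites where $w_j>\beta_s\sqrt s/4$ contribute at most

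$$\tau^{1+\alpha}(\beta_s\sqrt s/4)^{-\alpha}\le4\beta_ss^{\alpha(1+\alpha)/4-\alpha/2}\le4\beta_s.$$

Thus $\|\omega_j\|_1\le\beta_s\|\varphi\|_1+4\beta_s$. Substitute this in (5.2) and add the two cases. ∎

From now on expectations are unconditional. Put

$$V_t=\delta_t^{-q}E\|g_t-g\|_q^q.$$

**5.4. Lemma.** *If $R_*$ is large enough, then $V_{t+1}\le(1+V_t)/2$ for all $t<T$.*

**Proof.** Let $V=\delta^{-q}E\|g_{t+1}-g\|_q^q$, which is finite. We have $|g-z|\le|g-\Pi g|+|g-g_t|$ and $\|\varphi^\circ-\varphi^*\|_q^q\le R^{-q}\le\beta$. With (3.1) this gives

$$E\|\varphi^*\|_q^q+E\|\varphi^\circ\|_q^q\le C(1+V_t),\qquad E\|\hat\varphi\|_1\le C(1+V_t+V). \tag{5.3}$$

Given the position of an observation, the mean of $\ell(y)-\ell(\varphi^*)$ equals

$$D(y)=|y-v|\,I(v\text{ lies between }y\text{ and }\varphi^*(x)).$$

We estimate the quantity

$$\mathcal D=\sum_ss^a\bar P_sD([\hat\varphi]_{\lambda s})$$

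from above and from below. Here $\hat\varphi$ is held fixed when integrating against $\bar P_s$.

*Upper bound.* Up to a term that does not depend on $f$,

$$\delta^{-q}J_t(f)=\delta^{-q}Q(f)+\sum_ss^aP_s\big[\ell(\varphi)+\Lambda(|\varphi|-\lambda s)_+\big].$$

Since $\ell$ is $\Lambda$-Lipschitz, the expression in square brackets is at least $\ell([\varphi]_{\lambda s})$. Use this on the left side of $J_t(g_{t+1})\le J_t(g^\circ)+\varepsilon^q$, and apply Lemma 5.3, noting that $\sum_ss^a\beta_s\le C\beta$. Subtract $\sum_ss^a\bar P_s\ell(\varphi^*)$ from both sides and take expectations. By (3.1),

$$E\mathcal D+\delta^{-q}EQ(g_{t+1})\le C\beta(1+E\|\hat\varphi\|_1)+E\sum_ss^a\bar P_s\big[D(\varphi^\circ)+\Lambda(|\varphi^\circ|-\lambda s)_+\big].$$

With $e=|\varphi^\circ-\varphi^*|$, Lemma 5.1 gives $\bar P_sD(\varphi^\circ)\le C\int\min(e,e^2/s)\,d\mu$. Summing geometric series, we find

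$$\sum_ss^a\min(e,e^2/s)\le Ce^q,\qquad\sum_ss^a(|y|-\lambda s)_+\le C\lambda^{-a}|y|^q=C\beta|y|^q.$$

These bounds and (5.3) yield

$$E\mathcal D+\delta^{-q}EQ(g_{t+1})\le C\beta(1+V_t+V). \tag{5.4}$$

*Lower bound.* Fix $x\in U_t$. Let $y$ and $y^*$ be the rescaled values of $\Pi g_{t+1}(x)$ and $\Pi g(x)$, and put $\Delta=|y-y^*|$. The points $y,y^*$ are the projections of $\hat\varphi(x),\varphi^*(x)$ onto an interval of length $2r/\delta$ containing $0$. Let $s(x)$ be the least power of $2$ that is at least $\max(1,|y|,|y^*|)$. Then $s(x)\delta\le4r$, so this scale is used in the round. Also,

$$s(x)\le2(1+|\varphi^*|+\Delta).$$

If $y>y^*$, then $\hat\varphi\ge y$ and $\varphi^*\le y^*$, and hence $[\hat\varphi]_{\lambda s(x)}\ge y$. The case $y<y^*$ is symmetric. Therefore

$$D([\hat\varphi]_{\lambda s(x)})\ge|y-v|$$

for all $v$ strictly between $y^*$ and $y$. These $v$ satisfy $|v|<s(x)$ and correspond to heights in $[0,1]$. By Lemma 5.1 and the nonnegativity of $D$,

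$$\mathcal D\ge c\int_{U_t}s(x)^{a-1}\Delta^2\,d\mu.$$

If $\Delta\ge\sqrt\beta\,(1+|\varphi^*|)$, then $s(x)\le4\Delta/\sqrt\beta$. So in all cases

$$\Delta^q\le\sqrt\beta\,(1+|\varphi^*|)^q+4\beta^{-1/2}s(x)^{a-1}\Delta^2.$$

Integrating over $U\subset U_t$ and using (5.3) and (5.4), we get

$$\delta^{-q}E\int_U|\Pi g_{t+1}-\Pi g|^q\,d\mu\le C\sqrt\beta\,(1+V_t+V).$$

*Conclusion.* The same bound holds with $\mathcal X$ in place of $U$. This is trivial in the random design, and follows from Lemma 3.2 and $R^{-q}\le\beta$ in the linewise design. For any $f$,

$$\|f-g\|_q^q\le C\big(\|\Pi f-\Pi g\|_q^q+Q(f)+Q(g)\big). \tag{5.5}$$

Hence (3.1) and (5.4) give $V\le C\sqrt\beta\,(1+V_t+V)$. For large $R_*$ the term in $V$ on the right can be absorbed, and $V\le CR^{-a/16}(1+V_t)$. Finally,

$$V_{t+1}=R^{aq/64}V\le CR_*^{-a/32}(1+V_t)\le(1+V_t)/2.\qquad∎$$

**Proof of Theorem 4.1.** Fix $R_*$ so that (4.1) and Lemma 5.4 hold. By the choice of $g_1$, (3.1) and (5.5),

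$$E\|g_1-g\|_q^q\le C(r^q+\varepsilon^q).$$

If $T=1$, then $r<R_*\varepsilon$ and the risk bound follows. Otherwise $V_1\le C$, and Lemma 5.4 gives $V_T\le\max(1,V_1)$. Thus

$$E\|g_T-g\|_1\le V_T^{1/q}\delta_T\le CR_*\varepsilon.$$

Since $R_1\le Cn\log(n+2)$ and $\log R_t$ decreases geometrically, $T=O(\log\log n)$.

The preliminary step takes linear time. Each objective is a sum of at most $2n$ convex terms. Each term depends on one value $f(x)$ and is Lipschitz on $[-1,2]$ with constant $L=C(n+\max|Y|)^2$. The required accuracy $\varepsilon^q$ is at least $n^{-2}$.

Replace each term by its moving average over an interval of length $(8n^3L)^{-1}$. This changes the objective by at most $n^{-2}/4$, and makes its gradient Lipschitz with a constant $L'\le Cn^4L^2$. The vectors of values of $f\in\mathcal F$ at the sites form a convex set of diameter at most $\sqrt n$. After $j$ steps, each with one oracle call, the Frank–Wolfe method has error at most $2L'n/(j+2)$ (Jaggi (2013), Theorem 1). Its iterates are convex combinations of oracle outputs, so they belong to $\mathcal F$. Hence $O(n^3L')$ steps suffice. ∎

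**Proof of Theorem 4.3.** Constants now depend on $d$ and $\sigma$. We may suppose that there are two independent samples of size $n$. Put $\psi=n^{-2/(d+1)}$, and let $|\cdot|$ denote the maximum norm in $\mathbb R^d$.

*Step 1: a simplex comparable with $G$.* Consider the simplices $S$ with vertices in $n^{-1}\mathbb Z^d\cap[0,1]^d$ and with $\operatorname{mes}S\ge\psi$. There are at most $(n+1)^{d(d+1)}$ of them. From the first sample compute

$$M(S)=n^{-1}\sum_i(1-Y_i)I(X_i\in S).$$

Call $S$ admissible if $M(S)\le c_1\operatorname{mes}S$, where $c_1=c_1(d)$ is small. Choose an admissible simplex of largest volume. If there is none, put $G_n^*=\emptyset$.

By Bernstein's inequality, with probability at least $1-2(n+1)^{d(d+1)}e^{-cn\psi}$, all these simplices satisfy

$$|M(S)-\operatorname{mes}(S\setminus G)|\le c_1\operatorname{mes}S.$$

We shall intersect the final estimator with the unit cube. Since $n\psi\ge n^{1/3}$, the exceptional event then contributes $O(\psi)$ to the risk, and we work on its complement. There every candidate simplex inside $G$ is admissible, and every admissible $S$ has $\operatorname{mes}(S\setminus G)\le2c_1\operatorname{mes}S$.

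Suppose that $\operatorname{mes}G\ge C\psi$, with $C$ large. The set $G$ contains a simplex of volume at least $c\operatorname{mes}G$. Its surface area is bounded, so its inradius is at least $c'\operatorname{mes}G$, which is a large multiple of $1/n$. Shrink this simplex by one half about its incentre and round the vertices to the grid. The result lies in $G$ and has volume at least $c''\operatorname{mes}G\ge\psi$, so it is admissible. Consequently, if no simplex is admissible, then $\operatorname{mes}G\le C\psi$ and the empty estimator suffices. Otherwise the chosen $S$ satisfies $\operatorname{mes}G\le C\operatorname{mes}S$.

Pass to affine coordinates $y$ in which $S$ is a fixed simplex containing $\{|y|\le2\}$. If a point $y$ with $|y|\le1$ were outside $G$, a half-space through $y$ would miss $G$. It would contain half of the cube $y+[-1,1]^d\subset S$, which is impossible for small $c_1$. Thus $G\supset\{|y|\le1\}$. Since $G$ is convex and has bounded volume in these coordinates, $G\subset\{|y|\le K\}$ for a constant $K\ge2$.

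*Step 2: reduction to an edge.* In the original coordinates the set $\{|y|\le K\}$ lies in a fixed cube $\Omega\supset[0,1]^d$. From the second sample we simulate $n$ uniform observations on $\Omega$. Each of them is the next real observation with probability $1/\operatorname{mes}\Omega$, and otherwise a uniform point of $\Omega\setminus[0,1]^d$ with $Y=0$. Keep the $n'$ observations with $1\le|y|\le K$. The number $n'$ is binomial, with mean at least $cn\operatorname{mes}S$.

Let $\mathcal X=\{|x|=1\}$ with the uniform measure, and let $p_G$ be the Minkowski functional of $G$. Put

$$x=\frac y{|y|},\qquad u=\frac{1-1/|y|}{1-1/K},\qquad g(x)=\frac{1-p_G(x)}{1-1/K}.$$

Then $y\in G$ if and only if $u\le g(x)$. The density of $(x,u)$ is proportional to $|y|^{d+1}$. Given $n'$, we therefore have a random design with $\kappa=K^{d+1}$.

Let $\mathcal F$ consist of the functions $(1-p)/(1-1/K)$, where $p$ is sublinear and $|x|/K\le p(x)\le|x|$. This class is convex and contains $g$. The functions $p$ are support functions of uniformly bounded convex sets, so by Bronshtein (1976) their entropy in the supremum norm is $O(\tau^{-(d-1)/2})$. Thus (2.4) holds with $\rho=(d-1)/2$.

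Numbers $p_i$ are the values of such a function at sites $x_i$ if and only if there are vectors $w_i$ of $\ell_1$-norm at most $1$ with

$$p_i\ge1/K,\qquad\langle w_i,x_i\rangle=p_i,\qquad\langle w_i,x_j\rangle\le p_j\quad\text{for all }i,j.$$

For necessity take subgradients. For sufficiency take $p(x)=\max(|x|/K,\max_i\langle w_i,x\rangle)$. Hence the linear oracle is a linear program of polynomial size.

Apply Corollary 4.2, choosing any member of $\mathcal F$ if $n'=0$. Let $G_n^*$ be the corresponding convex set, intersected with the original unit cube. For binomial $n'$ we have $E(1+n')^{-1}\le1/En'$. Returning to the original coordinates and using Jensen's inequality, we bound the risk, given the first sample, by

$$C\operatorname{mes}S\cdot E(1+n')^{-2/(d+1)}\le C\operatorname{mes}S\,(n\operatorname{mes}S)^{-2/(d+1)}\le C\psi.\qquad∎$$
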